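\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{rmrk}{Remark}

\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathbf{tr}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Nom}{\mathcal{N}}

\title{On the Price of Stalling: A Conservation Law for Learning Rates, Momentum and Restarts on Noisy Quadratics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning rate schedules, momentum and restarts are the usual remedies when Stochastic Gradient Descent (SGD) stalls. We determine how much they can achieve together on noisy quadratic problems, including well-specified linear regression. Call a method \emph{conic} if each step is a nonnegative combination of the negative stochastic gradients seen so far. For preset coefficients, we prove a conservation law: the asymptotic efficiency of the last iterate, integrated over the logarithm of the curvature, is at most $4$, and $4$ is sharp. On each problem, with Hessian $H$, noise covariance $\Sigma$ and a generic initial point, the smallest mean squared $H$-norm error of such a method after $n$ observations is asymptotic to
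$$\frac1n\left(\int_0^\infty \sqrt{\tr[H\Sigma e^{-2sH}]}\,ds\right)^2,$$
and plain SGD attains it. At condition number $\kappa$, the worst-case ratio of this error to that of averaged SGD is $\frac14\log\kappa+\mathcal O(1)$. With no lower bound on the curvature and no bound on the dimension, the minimax error under additive noise is asymptotic to $\frac14\log n$ times the statistical rate, even for data-dependent coefficients. Finally, we give a restart schedule without tuning parameters whose error at the restart times is of order $1/n$ on every smooth, strongly convex problem satisfying standard regularity and moment conditions.
\end{abstract}

\section{Introduction}

Stochastic Gradient Descent (SGD) seeks the minimizer $\beta^*\in\mathbb R^d$ of a risk $R(\beta)=\E[l(Z,\beta)]$ from independent copies $Z_1,Z_2,\ldots$ of $Z$. Its iterates are
\begin{equation}\label{eq:sgd}
\theta_{k+1}=\theta_k-\alpha_k\dot l(Z_{k+1},\theta_k),
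\end{equation}
where $\dot l$ is the gradient of the loss in $\beta$ and $\alpha_k\ge0$ is the learning rate. Let $H=\nabla^2R(\beta^*)$, let $\Sigma$ be the variance of $\dot l(Z,\beta^*)$, write $\norm{x}_H^2=x'Hx$, and set
$$\Err_n=\E\norm{\theta_n-\beta^*}_H^2\quad\text{and}\quad \tau=\tr[H^{-1}\Sigma].$$
For a quadratic risk, $\Err_n$ is twice the expected excess risk. The statistical benchmark is $\tau/n$. Under regularity conditions, it is the asymptotic error of the empirical risk minimizer and of averaged SGD \citep{polyak1992}. We call $\limsup n\Err_n/\tau$ the \emph{price} of a method, and its reciprocal the \emph{efficiency}.

When $H=\lambda I$ and $\alpha_k=c/(k+1)$, the price is $(c\lambda)^2/(2c\lambda-1)$ if $c\lambda>1/2$ and is infinite otherwise \citep{chung1954}. Thus, a learning rate that is ideal at one curvature fails at another. \citet{patel2017} exhibited this failure on a regression problem with condition number one. He argued that such \emph{stalling} is generic to SGD and its variants and, extending \citet{loshchilov2017}, proposed restarts as a hedge. This raises the question of how close to the benchmark any combination of learning rates, momentum and restarts can come.

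For worst-case Lipschitz convex problems with a known horizon, a good schedule makes averaging unnecessary \citep{jain2019,zamani2023}. For least squares, the answer has been incomplete. \citet{ge2019} showed that geometric decay is within a factor $\mathcal O(\log\kappa)$ of the benchmark, where $\kappa$ is a condition number, and within $\mathcal O(\log n)$ without strong convexity. \citet{wu2022} gave problem-dependent upper and lower bounds for such schedules. \citet{pan2022} showed that step decay does lose a logarithm, and designed schedules that avoid it for skewed spectra. These lower bounds concern particular schedules. The bounds for all schedules in \citet[Theorem 4]{ge2019} and \citet{kornowski2026} rely on the horizon being unknown. Momentum is known not to help at small constant learning rates \citep{yuan2016} and on certain examples \citep{kidambi2018}. To our knowledge, it was open whether some schedule, with or without momentum, removes the logarithm at a known horizon.

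In this work, we answer the question for all methods of the form
\begin{equation}\label{eq:conic}
\theta_{k+1}=\theta_k-\sum_{j=0}^k\alpha_{k,j}\,\dot l(Z_{j+1},\theta_j),\qquad \alpha_{k,j}\ge0,\qquad k=0,\ldots,n-1,
\end{equation}
which we call \emph{conic}. They include SGD, heavy-ball and Nesterov momentum with arbitrary nonnegative parameters, mini-batching, and restarts of any of these. The coefficients are scalars of any size. We call them \emph{preset} if they are deterministic; they may still depend on $n$ and on the problem. In particular,
\begin{enumerate}
\item in Section~\ref{sec:stalling}, we prove a conservation law for preset conic methods on quadratic problems (Theorem~\ref{thm:law}), and find their exact optimal price on each such problem (Theorem~\ref{thm:exact}). For plain SGD with bounded learning rates, the same formula holds on smooth, strongly convex problems. With Gaussian noise and repeated eigenvalues, the quadratic lower bounds extend to data-dependent coefficients (Theorem~\ref{thm:adaptive}).
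\item in Section~\ref{sec:restart}, we state a restart algorithm that nearly attains every slowly varying efficiency profile allowed by the law. One version has no tuning parameters and has a finite price, at its restart times, at every curvature (Theorem~\ref{thm:restart} and Corollary~\ref{cor:budgets}).
\item in Section~\ref{sec:worst}, we show that the worst-case price on quadratics is $\frac14\log\kappa+\mathcal O(1)$, and that the corresponding factor without strong convexity is $(\frac14+o(1))\log n$ (Theorem~\ref{thm:worst}). Hence, no conic method can replace averaging.
\end{enumerate}
Section~\ref{sec:conclusion} discusses limitations and open directions. All proofs are in the appendix, and all logarithms are natural.

\section{Stalling}\label{sec:stalling}

In Subsection~\ref{sub:problems}, we define the problems. In Subsections~\ref{sub:law} and~\ref{sub:exact}, we state the conservation law and the optimal price. In Subsection~\ref{sub:adaptive}, we allow the coefficients to depend on the data. In Subsection~\ref{sub:mechanism}, we explain the mechanism common to these results.

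\subsection{Problem Definitions}\label{sub:problems}

\begin{problem}[General Problem]\label{prob:general}
Estimate $\beta^*$ from a deterministic initial point $\theta_0$ under the following conditions. The risk $R$ is $\mu$-strongly convex, and its gradient $g(\beta)=\E[\dot l(Z,\beta)]$ is $L$-Lipschitz. Moreover, $\Sigma\neq0$, $\E\norm{\dot l(Z,\beta^*)}^4<\infty$, and, for some $M$ and all $x$,
$$\norm{g(\beta^*+x)-Hx}\le M\norm{x}^2,\qquad \E\norm{\dot l(Z,\beta^*+x)-\dot l(Z,\beta^*)}^2\le M^2\norm{x}^2 .$$
\end{problem}

Let $\lambda_1<\cdots<\lambda_r$ be the distinct eigenvalues of $H$, with spectral projections $\Pi_i$. Define
$$\tau_i=\frac{\tr[\Pi_i\Sigma]}{\lambda_i},\qquad b_i=\lambda_i\norm{\Pi_i(\theta_0-\beta^*)}^2,\qquad n_0=\max_{i:\tau_i>0}\frac{\tau_i}{b_i}.$$
Then $\tau=\sum_i\tau_i$, and the initial point is worth at most $n_0$ observations in each noisy eigenspace.

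\begin{problem}[Quadratic Problem]\label{prob:quad}
This is Problem~\ref{prob:general} when $g(\beta)=H(\beta-\beta^*)$, the variance of $\dot l(Z,\beta)$ is at least $\Sigma$ in the semidefinite order for every $\beta$, and $n_0<\infty$.
\end{problem}

The variance condition holds for \emph{additive noise}, $\dot l(Z,\beta)=H(\beta-\beta^*)+Z$. It also holds for linear regression with loss $\frac12(Y-X'\beta)^2$ and $\E[Y\mid X]=X'\beta^*$, which includes the ideal problem of \citet{patel2017}. The condition $n_0<\infty$ holds for almost every $\theta_0$. Some such condition is needed, since a method started at $\beta^*$ can stay there.

\subsection{A Conservation Law}\label{sub:law}

Given the coefficients in \eqref{eq:conic}, define polynomials backwards in time by
\begin{equation}\label{eq:P}
P_n=1,\qquad P_j(\lambda)=P_{j+1}(\lambda)-\lambda\sum_{k=j}^{n-1}\alpha_{k,j}P_{k+1}(\lambda),
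\end{equation}
and define the \emph{nominal error}
\begin{equation}\label{eq:nominal}
\Nom=\sum_{i=1}^r\Big[b_iP_0(\lambda_i)^2+\tau_i\sum_{j=0}^{n-1}\big(P_{j+1}(\lambda_i)-P_j(\lambda_i)\big)^2\Big].
\end{equation}

\begin{lemma}\label{lem:identity}
On Problem~\ref{prob:quad}, let $\xi_j=\dot l(Z_{j+1},\theta_j)-g(\theta_j)$. However the coefficients are chosen,
$$\Pi_i(\theta_n-\beta^*)=P_0(\lambda_i)\,\Pi_i(\theta_0-\beta^*)-\frac1{\lambda_i}\sum_{j=0}^{n-1}\big(P_{j+1}(\lambda_i)-P_j(\lambda_i)\big)\Pi_i\xi_j .$$
If they are preset, then $\Err_n\ge\Nom$, with equality for additive noise.
\end{lemma}

The benchmark $\sum_i\tau_i/n$ uses all $n$ observations at every curvature. Our first theorem says that a conic method must divide its observations among the curvatures.

\begin{theorem}[Conservation law]\label{thm:law}
For every $n$ and every array of nonnegative coefficients, there is a measurable $U:(0,\infty)\to[0,\infty)$, depending only on the array, such that
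\begin{equation}\label{eq:law}
\int_0^\infty U(\lambda)\,\frac{d\lambda}{\lambda}\le4n
\end{equation}
and, on every instance of Problem~\ref{prob:quad},
\begin{equation}\label{eq:lawbound}
\Nom\ge\sum_{i=1}^r\frac{\tau_i}{U(\lambda_i)+\frac32n_0}.
\end{equation}
Moreover, for $h>0$, the sum of $U$ over any set of points whose logarithms are at least $h$ apart is at most $(4/h+3)n$.
\end{theorem}

Thus, $U(\lambda)$ acts as a sample size at curvature $\lambda$. The trade-off is similar in spirit to the sensitivity integral of \citet{bode1945} in feedback control. Corollary~\ref{cor:budgets} will show that the constant $4$ cannot be lowered.

\begin{cor}\label{cor:law}
\begin{enumerate}
\item[(a)] Fix any sequence of preset conic methods with horizons tending to infinity. Let $W(\lambda)$ be its price on the scalar problem with curvature $\lambda$, additive standard Gaussian noise and $\theta_0-\beta^*=1$. Then
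$$\int_0^\infty\frac{d\lambda}{\lambda W(\lambda)}\le4 .$$
\item[(b)] On Problem~\ref{prob:quad}, if $\tau_i=\tau/r$ and $\lambda_{i+1}\ge e^h\lambda_i$ for all $i$, then every conic method has
$$\Nom\ge\frac{r\tau}{(4/h+3)n+\frac32rn_0}.$$
\item[(c)] On Problem~\ref{prob:quad}, let $T_j$ be the sum of the $\tau_i$ with $e^j\le\lambda_i<e^{j+1}$, and let $J$ be the number of nonzero $T_j$. Then every conic method has
$$\Nom\ge\frac{\big(\sum_j\sqrt{T_j}\big)^2}{14n+\frac32Jn_0}.$$
\end{enumerate}
\end{cor}

Part (a) involves only problems with condition number one. It shows that no fixed choice of learning rates, momentum and restarts has a uniformly bounded price on them, which makes precise the claim that stalling is generic. Part (c) matches, up to a constant and for $n\ge Jn_0$, the variance bound of \citet{pan2022} when $\Sigma=\sigma^2H$. The variance term of their schedule is therefore of optimal order for every Hessian.

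\subsection{The Best Attainable Error}\label{sub:exact}

We now find the exact optimum on a given problem. Define
\begin{equation}\label{eq:Lambda}
\nu(s)=\sqrt{\tr[H\Sigma e^{-2sH}]}=\Big(\sum_i\tau_i\lambda_i^2e^{-2s\lambda_i}\Big)^{1/2},\qquad \Lambda=\int_0^\infty\nu(s)\,ds .
\end{equation}

\begin{theorem}[Optimal price]\label{thm:exact}
We have $\lim_{n\to\infty}n\inf\Err_n=\Lambda^2$ in each of the following settings:
\begin{enumerate}
\item[(a)] on Problem~\ref{prob:quad}, with the infimum over all preset conic methods;
\item[(b)] on Problem~\ref{prob:general} with $\theta_0\ne\beta^*$, with the infimum over SGD with preset learning rates in $[0,1/(2L)]$.
\end{enumerate}
In both settings, the limit is attained by SGD with nonincreasing learning rates that depend on $n$, $H$ and $\Sigma$.
\end{theorem}

Hence, at a known horizon, momentum, mini-batching and restarts do not improve the leading constant on any instance of Problem~\ref{prob:quad}.

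The constant has a geometric meaning. Start the gradient flow $\dot x=-Hx$ at a point with $\norm{\Pi_ix}^2=\tau_i$. The flow has speed $\nu(s)$ and length $\Lambda$, while its endpoints are $\sqrt\tau$ apart. The optimal price $\Lambda^2/\tau$ is the squared ratio of path length to distance. It equals one exactly when the noise lies in a single eigenspace of $H$.

\subsection{Data-Dependent Coefficients}\label{sub:adaptive}

\citet{patel2017} points out that one would like to decay the learning rate once the iterate is near the solution, but that this moment is unknown. The next result shows that, when eigenvalues are repeated, even this knowledge does not help.

\begin{theorem}\label{thm:adaptive}
Consider Problem~\ref{prob:quad} with additive Gaussian noise and $\Sigma=\sum_i\sigma_i^2\Pi_i$, where $\sigma_i>0$. Suppose that every eigenspace has dimension at least $m$. Let $\varepsilon,\delta\in(0,1)$, and suppose that either
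\begin{enumerate}
\item[(a)] the method is SGD, each $\alpha_k$ is any measurable function of the problem and $Z_1,\ldots,Z_k$, and $m\ge8\varepsilon^{-2}\log((n+1)r/\delta)$; or
\item[(b)] the coefficients in \eqref{eq:conic} are any measurable functions of the problem and all of $Z_1,\ldots,Z_n$, and $m\ge8\varepsilon^{-2}(n+1+8\log(2r/\delta))$.
\end{enumerate}
Then $\norm{\theta_n-\beta^*}_H^2\ge(1-\varepsilon)\Nom$ with probability at least $1-\delta$, where $\Nom$ is evaluated at the realized coefficients.
\end{theorem}

Our lower bounds on $\Nom$ hold for every nonnegative array, so they apply to the realized one. Part (a) covers restarts triggered by arbitrary stopping times. Part (b) also covers line searches, gradient clipping by norm, and adaptive momentum.

\subsection{Mechanisms of Stalling}\label{sub:mechanism}

By \eqref{eq:nominal}, a method is efficient at $\lambda$ when $P_n(\lambda),P_{n-1}(\lambda),\ldots,P_0(\lambda)$ descend from $1$ to $0$ in nearly equal steps. We follow this descent until it first reaches zero. Let $I_j$ be the set of $\lambda>0$ at which $P_j,\ldots,P_n$ are all positive. For $t\in[0,1]$, define
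$$p_j=P_j\mathbf 1_{I_j},\qquad p_{j,t}=\big((1-t)P_{j+1}+tP_j\big)_+\mathbf 1_{I_{j+1}},$$
so that $p_{j,0}=p_{j+1}$ and $p_{j,1}=p_j$. Let $\mathcal I$ be the class of functions $f:(0,\infty)\to[0,1]$ for which $f(\lambda)^{1/\lambda}$ is nonincreasing.

\begin{lemma}\label{lem:monotone}
For nonnegative coefficients, each $I_j$ is an interval with left endpoint $0$. On $I_{j+1}$, we have $P_j=(1-\lambda a_j(\lambda))P_{j+1}$, where $a_j$ is nonnegative and nondecreasing. Consequently, $p_{j,t}\in\mathcal I$ and $0\le p_{j+1}-p_j\le|P_{j+1}-P_j|$.
\end{lemma}

The function $a_j$ is an effective learning rate. Efficiency at all curvatures would require it to fall like $1/\lambda$, as in Newton's method. For SGD it is constant in $\lambda$, and momentum can only make it rise.

The class $\mathcal I$ is the ``increasing failure rate average'' class of reliability theory, and we borrow from that theory the fact that its members cross each exponential at most once \citep{barlow1975}. Identify functions of $\lambda$ with their values at the eigenvalues having $\tau_i>0$, and set $\langle f,f'\rangle_\tau=\sum_i\tau_if(\lambda_i)f'(\lambda_i)$. Let $\gamma_s(\lambda)=e^{-s\lambda}$ for $s\in[0,\infty]$. This curve runs from $1$ to $0$ and has length $\Lambda$.

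\begin{lemma}\label{lem:projection}
For every $f\in\mathcal I$, the point nearest to $f$ in the convex hull of $\{\gamma_s:s\in[0,\infty]\}$ lies on the curve itself.
\end{lemma}

Projection onto a convex set does not increase distances. Therefore, no continuous path from $1$ to $0$ within $\mathcal I$ is shorter than the gradient flow. This is the reason for Theorem~\ref{thm:exact}(a).

\begin{rmrk}
The sign condition in \eqref{eq:conic} cannot be dropped. For SGD,
$$\frac1n\sum_{k=0}^{n-1}\theta_k=\theta_{n-1}+\sum_{j=0}^{n-2}\frac{j+1}{n}\,\alpha_j\dot l(Z_{j+1},\theta_j).$$
Thus, averaging is one final step with negative coefficients. It escapes the law by partly undoing earlier steps.
\end{rmrk}

\section{Restarting}\label{sec:restart}

In Subsection~\ref{sub:algorithm}, we state a restart algorithm in which the user chooses how to divide the observations among the curvatures. In Subsection~\ref{sub:details}, we compute its price.

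\subsection{Restart Algorithm}\label{sub:algorithm}

A \emph{budget} is a continuous, positive probability density $q$ on $(0,\infty)$ such that $1/q(s)\le A(1+s)^2$ for some $A$. Given a budget and deterministic cycle lengths $N_1,N_2,\ldots$ tending to infinity, repeat the following for $N=N_1,N_2,\ldots$:
\begin{enumerate}
\item Let $s_i$ be the $i/N$ quantile of $q$, with $s_0=0$ and $s_N=\infty$.
\item From the current iterate, take $N$ steps of \eqref{eq:sgd} on new observations, using
\begin{equation}\label{eq:schedule}
\alpha_k=\min\{s_{N-k}-s_{N-k-1},\;N^{-1/2}\},\qquad k=0,\ldots,N-1 .
\end{equation}
\end{enumerate}
Roughly, $q(s)\,ds$ is the fraction of the cycle during which the remaining learning rates sum to a value in $[s,s+ds]$. That part of the cycle serves curvatures near $1/s$. As in \citet{loshchilov2017}, the schedule is stretched to fit each cycle. Measuring time by accumulated learning rate is a standard device \citep[see, for example,][]{li2025}.

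\subsection{Mathematical Details}\label{sub:details}

Let $n_j=N_1+\cdots+N_j$ for $j\ge1$, and define
$$W_q(\lambda)=\lambda^2\int_0^\infty\frac{e^{-2\lambda s}}{q(s)}\,ds .$$

\begin{theorem}\label{thm:restart}
If the restart algorithm is applied to Problem~\ref{prob:general}, then
$$\lim_{j\to\infty}N_j\,\Err_{n_j}=\sum_{i=1}^r\tau_iW_q(\lambda_i)=\int_0^\infty\frac{\nu(s)^2}{q(s)}\,ds .$$
For a single cycle of length $N$ started at $\theta_0$, $N\Err_N$ has the same limit as $N\to\infty$.
\end{theorem}

With $N_j=2^j$, the price at the restart times is twice this limit divided by $\tau$. With $N_j=j!$, the factor of two disappears.

\begin{cor}\label{cor:budgets}
\begin{enumerate}
\item[(a)] Let $W:(0,\infty)\to(0,\infty)$ satisfy $\int_0^\infty d\lambda/(\lambda W(\lambda))\le4$. If $\log W$ is a $\delta$-Lipschitz function of $\log\lambda$ with $\delta\le1$, then some budget has $W_q\le(1+2\delta)W$ everywhere.
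\item[(b)] The budget $q(s)=1/(\pi s(1+\log^2s))$ has quantiles $s_i=\exp(-\cot(\pi i/N))$ and
$$W_q(\lambda)=\frac\pi4\Big(\frac{\pi^2}6+(\log\lambda+c_0)^2\Big),$$
where $c_0\approx0.27$ is Euler's constant plus $\log 2-1$.
\item[(c)] For $0<\mu\le L$, some budget has $W_q\le\frac14\log(L/\mu)+7$ on $[\mu,L]$.
\end{enumerate}
\end{cor}

Part (a) is a converse to Corollary~\ref{cor:law}(a), and part (c), with $L/\mu\to\infty$, shows that the constant $4$ is sharp. The schedule in part (b) uses no knowledge of $\mu$, $L$ or the noise. By Corollary~\ref{cor:law}(a), its $\log^2\lambda$ growth cannot be reduced to $|\log\lambda|$.

\begin{rmrk}
The experiment of \citet{patel2017} on the ideal problem has $H=I/100$. There, each learning rate $(k+1)^{-p}$ with $p\in[0.5,1]$ has an infinite price, while part (b) gives $W_q\approx16$. This comparison is asymptotic.
\end{rmrk}

\section{The Worst-Case Price}\label{sec:worst}

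We now combine the lower and upper bounds. Fix $L,D,\bar\tau>0$. Let $\mathcal Q$ contain the instances of Problem~\ref{prob:quad}, in all dimensions, with additive noise, $H\preceq LI$, $\norm{\theta_0-\beta^*}\le D$ and $\tau\le\bar\tau$. No common lower bound on $H$ is imposed.

\begin{theorem}\label{thm:worst}
\begin{enumerate}
\item[(a)] Let $\kappa=L/\mu>1$. Over instances of Problem~\ref{prob:quad}, in all dimensions, with $\mu I\preceq H\preceq LI$,
$$\frac14\log\kappa\le\sup\frac{\Lambda^2}{\tau}\le\frac14\log\kappa+7 .$$
Linear regression problems suffice for the lower bound. A single SGD schedule, depending only on $\mu$, $L$ and $n$, has price at most the upper bound on all of these instances.
\item[(b)] With the infimum over all conic methods, including those with data-dependent coefficients,
$$\inf\,\sup_{\mathcal Q}\,\Err_n=\Big(\frac14+o(1)\Big)\frac{\bar\tau\log n}{n}.$$
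The same holds for the infimum over SGD with preset learning rates.
\end{enumerate}
\end{theorem}

Averaged SGD has error $\mathcal O((LD^2+\bar\tau)/n)$ on $\mathcal Q$ \citep[see][]{bach2013}. Part (b) therefore separates averaging from all conic methods in the rate of convergence. It also shows that the logarithm in geometric decay schedules, such as those of \citet{ge2019}, cannot be removed by a better schedule.

\begin{rmrk}
\citet{gupta2021} proved that the largest ratio of path length to distance for gradient flow on quadratics is of order $\sqrt{\log\kappa}$. Given Theorem~\ref{thm:exact}, their result yields the order of growth in part (a). Conversely, part (a) identifies their leading constant as $1/2$.
\end{rmrk}

\section{Conclusions}\label{sec:conclusion}

On noisy quadratic problems, preset learning rates, momentum and restarts share a fixed amount of statistical efficiency among the curvatures. We found that amount, the best way to spend it on each problem, and the resulting worst-case price. We also showed that restarts can spread it over all curvatures at once, which prevents stalling at the restart times on Problem~\ref{prob:general}.

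Our lower bounds do not cover matrix-valued learning rates, such as those of AdaGrad, Adam or Kalman-based SGD. One future direction is to decide whether diagonal learning rates obey a similar law when the Hessian is far from diagonal. A second is to make Theorem~\ref{thm:restart} non-asymptotic, since we have not bounded the cycle length needed to approach its limit.

\appendix
\section{Proofs}

Write $x_k=\theta_k-\beta^*$, $\xi_k=\dot l(Z_{k+1},\theta_k)-g(\theta_k)$, $\xi_k^*=\dot l(Z_{k+1},\beta^*)$, $\zeta_k=\xi_k-\xi_k^*$ and $\varrho(x)=g(\beta^*+x)-Hx$. For preset coefficients, all iterates have finite second moments, $\xi_k$ and $\zeta_k$ are martingale differences, and $\E\norm{\zeta_k}^2\le M^2\E\norm{x_k}^2$. The $\xi_k^*$ are independent and centered. Expanding the fourth power therefore gives, for deterministic matrices $A_k$,
\begin{equation}\label{eq:fourth}
\E\Big\Vert\sum_kA_k\xi_k^*\Big\Vert^4\le3\,\E\norm{\xi_0^*}^4\Big(\sum_k\norm{A_k}^2\Big)^2 .
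\end{equation}

\begin{proof}[\bf Proof of Lemma~\ref{lem:identity}]
Fix $i$ and evaluate all polynomials at $\lambda=\lambda_i$. By \eqref{eq:conic}, an exchange of sums, and \eqref{eq:P},
$$\sum_{k=0}^{n-1}P_{k+1}\Pi_i(x_{k+1}-x_k)=-\sum_{j=0}^{n-1}\frac{P_{j+1}-P_j}{\lambda}\,\Pi_i(\lambda x_j+\xi_j).$$
After the terms in $x_j$ are moved to the left, that side telescopes to $\Pi_ix_n-P_0\Pi_ix_0$. This is the identity. For preset coefficients, its terms are orthogonal in $L^2$. Moreover, $\E\norm{\Pi_i\xi_j}^2\ge\lambda_i\tau_i$, with equality for additive noise. Summing $\lambda_i\E\norm{\Pi_ix_n}^2$ over $i$ completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:monotone}]
We use backward induction, starting from $I_n=(0,\infty)$ and $p_n=1\in\mathcal I$. On $I_{j+1}$, dividing \eqref{eq:P} by $P_{j+1}$ gives $P_j=(1-\lambda a_j)P_{j+1}$ with
$$a_j(\lambda)=\sum_{k=j}^{n-1}\alpha_{k,j}\frac{P_{k+1}(\lambda)}{P_{j+1}(\lambda)}=\sum_{k=j}^{n-1}\alpha_{k,j}\prod_{i=j+1}^k\frac1{1-\lambda a_i(\lambda)} .$$
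By the induction hypothesis, each factor is positive and nondecreasing on $I_{j+1}$. Since $\alpha_{k,j}\ge0$, the function $a_j$ is nonnegative and nondecreasing. Hence $I_j=\{\lambda\in I_{j+1}:\lambda a_j(\lambda)<1\}$ is an interval with left endpoint $0$. It is nonempty because $P_j(0)=1$.

For $\lambda<\lambda'$ in $I_{j+1}$, monotonicity and Bernoulli's inequality give
$$\big(1-t\lambda'a_j(\lambda')\big)_+\le\big(1-t\lambda'a_j(\lambda)\big)_+\le\big(1-t\lambda a_j(\lambda)\big)_+^{\lambda'/\lambda}.$$
Now $p_{j,t}$ equals $p_{j+1}(1-t\lambda a_j)_+$ on $I_{j+1}$ and vanishes to its right. Thus, $p_{j,t}\in\mathcal I$. Finally, $p_{j+1}-p_j$ equals $P_{j+1}\min\{\lambda a_j,1\}$ on $I_{j+1}$ and vanishes elsewhere, which gives the last claim.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:law}]
Let $\phi(p)=4p\log(1/p)$ on $[0,1]$, with $\phi(0)=0$. Then
$$\int_0^1\phi=1,\qquad\int_0^p\phi=p^2\big(1+2\log(1/p)\big)\le2e^{-1/2}p\le\sqrt{3/2}\;p .$$
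Define
$$u_j(\lambda)=\int_0^1\phi(p_{j,t}(\lambda))\,dt,\qquad U=\sum_{j=0}^{n-1}u_j^2 .$$
A change of variables gives $u_j\,(P_{j+1}-P_j)=\int_{p_j}^{p_{j+1}}\phi$ on $I_{j+1}$, and both sides vanish off $I_{j+1}$. Summing over $j$ and using $p_0\le|P_0|$,
$$1\le\sqrt{3/2}\,|P_0|+\sum_ju_j\,(P_{j+1}-P_j).$$
By the Cauchy--Schwarz inequality,
$$1\le\Big(\frac32n_0+U\Big)\Big(\frac{P_0^2}{n_0}+\sum_j(P_{j+1}-P_j)^2\Big).$$
Since $b_i\ge\tau_i/n_0$, this proves \eqref{eq:lawbound}.

Next, fix $f\in\mathcal I$ and finitely many points whose logarithms are at least $h$ apart. Points where $f\in\{0,1\}$ contribute nothing to $\sum\phi(f)^2$. At the others, put $z=\log\log(1/f(\lambda))$. Since $\lambda^{-1}\log(1/f(\lambda))$ is nondecreasing, the resulting values $z_1<z_2<\cdots$ are also at least $h$ apart. Moreover, $\phi(f)^2=F(z)$, where
$$F(z)=16\exp(2z-2e^z),\qquad\int_{\mathbb R}F=4,\qquad\max F=16e^{-2}<3 .$$
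The function $F$ is unimodal, so
$$\sum_lF(z_l)=\max_lF(z_l)+\sum_l\min\{F(z_l),F(z_{l+1})\}\le3+\frac1h\sum_l\int_{z_l}^{z_{l+1}}F\le3+\frac4h .$$
By Jensen's inequality, $u_j^2\le\int_0^1\phi(p_{j,t})^2dt$, and $p_{j,t}\in\mathcal I$ by Lemma~\ref{lem:monotone}. Hence $U$ sums to at most $(4/h+3)n$ over the points. Infinite sets follow by monotone convergence. Finally,
$$\int_0^\infty U(\lambda)\frac{d\lambda}\lambda=\int_0^h\sum_{l\in\mathbb Z}U(e^{t+lh})\,dt\le(4+3h)n ,$$
and letting $h\to0$ gives \eqref{eq:law}.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:law}]
For (a), Lemma~\ref{lem:identity} and \eqref{eq:lawbound} give $1/W(\lambda)\le\liminf U(\lambda)/n$ along the sequence. Apply Fatou's lemma and \eqref{eq:law}.

For (b), apply the inequality between the arithmetic and harmonic means to \eqref{eq:lawbound}, and use $\sum_iU(\lambda_i)\le(4/h+3)n$.

For (c), let $U_j$ be the largest value of $U$ at an eigenvalue in band $j$, for each band with $T_j>0$. The maximizers in even bands have logarithms at least $1$ apart, as do those in odd bands. Thus, $\sum_jU_j\le14n$. Now apply the Cauchy--Schwarz inequality to $\Nom\ge\sum_jT_j/(U_j+\frac32n_0)$.
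\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:projection}]
Discard the eigenvalues with $\tau_i=0$ and relabel the rest. If $f(\lambda_1)=0$, then $f=\gamma_\infty$ at all eigenvalues, and we are done. Otherwise, let $\Psi(s)=\langle f-\gamma_s,\lambda\gamma_s\rangle_\tau$. We have $\Psi(0)\le0$, while $e^{s\lambda_1}\Psi(s)\to\tau_1\lambda_1f(\lambda_1)>0$ as $s\to\infty$. Choose a finite $s$ with $\Psi(s)=0$.

The sign of $f(\lambda)-\gamma_s(\lambda)$ is the sign of the nonincreasing function $f(\lambda)^{1/\lambda}-e^{-s}$. For any $t\in[0,\infty]$, the function
$$\chi(\lambda)=\frac{\gamma_t(\lambda)-\gamma_s(\lambda)}{\lambda\gamma_s(\lambda)}=\frac{e^{(s-t)\lambda}-1}{\lambda}$$
is nondecreasing. For finite $t$ this follows from convexity of the exponential, and for $t=\infty$ it equals $-1/\lambda$. Hence there is a constant $c$ with $(f-\gamma_s)(\chi-c)\le0$ at every eigenvalue. It follows that
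$$\langle f-\gamma_s,\gamma_t-\gamma_s\rangle_\tau=\langle f-\gamma_s,\lambda\gamma_s\chi\rangle_\tau\le c\,\Psi(s)=0 .$$
By linearity, the inequality holds with $\gamma_t$ replaced by any point of the convex hull. This characterizes $\gamma_s$ as the nearest point.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:exact}]
\emph{Upper bound.} We use Theorem~\ref{thm:restart}, whose proof is independent of this one. For $\varepsilon\in(0,1)$, take one cycle with the budget
$$q(s)=(1-\varepsilon)\frac{\nu(s)}{\Lambda}+\frac{\varepsilon}{(1+s)^2}.$$
Then $\lim n\Err_n=\int\nu^2/q\le\Lambda^2/(1-\varepsilon)$. Since $q$ is decreasing, the learning rates \eqref{eq:schedule} are nonincreasing. They are at most $1/(2L)$ for large $n$. Letting $\varepsilon\to0$ sufficiently slowly with $n$ gives the upper bound in both settings.

\emph{Lower bound in (a).} Fix $\varepsilon>0$. Choose $0=t_0<\cdots<t_K=\infty$, depending only on the problem and $\varepsilon$, with
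$$\sum_{l=1}^K\norm{\gamma_{t_l}-\gamma_{t_{l-1}}}_\tau\ge\Lambda-\varepsilon .$$
Take any preset conic method, and set $p_{-1}=0$. By Lemmas~\ref{lem:monotone} and~\ref{lem:projection}, the projection of $p_j$ onto the convex hull of the curve is some $\gamma_{w_j}$, with $w_n=0$ and $w_{-1}=\infty$. Let $c_j=\norm{\gamma_{w_{j+1}}-\gamma_{w_j}}_\tau$ for $-1\le j<n$. Projection is nonexpansive, so $c_j\le\norm{p_{j+1}-p_j}_\tau$. Lemma~\ref{lem:monotone} and \eqref{eq:nominal} then give
$$\frac{c_{-1}^2}{n_0}+\sum_{j=0}^{n-1}c_j^2\le\Nom .$$
Therefore, $\max_jc_j\le\sqrt{(1+n_0)\Nom}$ and $\sum_jc_j\le\sqrt{(n+n_0)\Nom}$.

Let $j_l$ be the largest $j$ with $w_j\ge t_l$, so that $n=j_0\ge j_1\ge\cdots\ge j_K$. For $l\ge1$, we have $w_{j_l+1}<t_l\le w_{j_l}$. Each coordinate of $\gamma_s$ is monotone in $s$, so $\norm{\gamma_{t_l}-\gamma_{w_{j_l}}}_\tau\le c_{j_l}$. By the triangle inequality,
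$$\Lambda-\varepsilon\le\sum_jc_j+2K\max_jc_j\le\big(\sqrt{n+n_0}+2K\sqrt{1+n_0}\big)\sqrt{\Nom}.$$
This holds for all methods, and $\Err_n\ge\Nom$. Let $n\to\infty$ and then $\varepsilon\to0$.

\emph{Lower bound in (b).} It suffices to consider schedules along a sequence of horizons for which $n\Err_n$ is bounded. Let $S_k=\sum_{j=k}^{n-1}\alpha_j$. Since $\norm{x_k-\alpha_kg(\theta_k)}\ge(1-L\alpha_k)\norm{x_k}$ and $1-L\alpha_k\ge e^{-2L\alpha_k}$, iteration gives
\begin{equation}\label{eq:backward}
\E\norm{x_n}^2\ge e^{-4LS_k}\Big(\E\norm{x_k}^2+\sum_{j=k}^{n-1}\alpha_j^2\,\E\norm{\xi_j}^2\Big).
\end{equation}
Taking $k=0$ shows that $S_0\to\infty$. Fix $S>0$ and let $k_0$ be the last index with $S_{k_0}\ge S$, so that $S_{k_0}\le S+1/(2L)$. By \eqref{eq:backward}, $\E\norm{x_k}^2=\mathcal O(1/n)$ uniformly over $k\ge k_0$. Hence $\E\norm{\zeta_k}^2=\mathcal O(1/n)$ and $\E\norm{\xi_k}^2\to\tr[\Sigma]>0$ uniformly there. Using \eqref{eq:backward} again, $\sum_{k\ge k_0}\alpha_k^2=\mathcal O(1/n)$.

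Put $\Phi_k=\prod_{j=k+1}^{n-1}(I-\alpha_jH)$ and $y=-\sum_{k\ge k_0}\alpha_k\Phi_k\xi_k^*$. By \eqref{eq:fourth}, $\E\norm{y}^4=\mathcal O(n^{-2})$. Also,
$$x_n-y=\Phi_{k_0-1}x_{k_0}-\sum_{k\ge k_0}\alpha_k\Phi_k\zeta_k-\sum_{k\ge k_0}\alpha_k\Phi_k\varrho(x_k).$$
The first term is independent of the centered vector $y$. The second has $L^2$ norm $\mathcal O(1/n)$. For the third,
$$\norm{\varrho(x)}\le\min\{M\norm x^2,2L\norm x\}\le\sqrt{2LM}\,\norm x^{3/2},$$
so H\"older's inequality gives $\E[\norm{\varrho(x_k)}\,\norm y]=\mathcal O(n^{-5/4})$. Hence $\E[(x_n-y)'Hy]=o(1/n)$, and
$$n\Err_n\ge n\,\E\norm y_H^2-o(1)\ge\Big(\sum_{k\ge k_0}\alpha_k\sqrt{\tr[H\Sigma\Phi_k^2]}\Big)^2-o(1)$$
by the Cauchy--Schwarz inequality. Since $\sum_{k\ge k_0}\alpha_k^2\to0$, we have $\Phi_k-e^{-S_{k+1}H}\to0$ uniformly over $k\ge k_0$, and the last sum converges to $\int_0^S\nu$. Let $S\to\infty$.
\end{proof}

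\begin{proof}[\bf Proof of Theorem~\ref{thm:adaptive}]
Fix an eigenspace. The bounds below improve with its dimension, so we denote that dimension by $m$. Let $v_k=\lambda_i\Pi_ix_k/\sigma_i$ and $\omega_k=\Pi_iZ_{k+1}/\sigma_i$. The $\omega_k$ are independent standard Gaussian vectors in $\mathbb R^m$, and $\norm{\Pi_ix_k}_H^2=\tau_i\norm{v_k}^2/m$. Let $V_0=\norm{v_0}^2/m=b_i/\tau_i>0$, and write the $i$th term of $\Nom$ as $\tau_iV_n$. By a union bound, it suffices to show that $\norm{v_n}^2\ge(1-\varepsilon)mV_n$ with probability at least $1-\delta/r$.

(a) With $a=\lambda_i\alpha_k$, we have $v_{k+1}=(1-a)v_k-a\omega_k$. The number $V_n$ is generated by the recursion $V_{k+1}=(1-a)^2V_k+a^2$, whose terms are positive. Put $Y_k=\norm{v_k}^2/V_k$ and $t=a^2/V_{k+1}\in[0,1]$. Given the past, $v_{k+1}/\sqrt{V_{k+1}}$ is Gaussian with variance $tI$, and its mean has squared norm $(1-t)Y_k$. For $\eta>0$, using $\log(1+x)\ge x/(1+x)$,
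\begin{align*}
\E[e^{-\eta Y_{k+1}}\mid Z_1,\ldots,Z_k]&=(1+2\eta t)^{-m/2}\exp\Big(-\frac{\eta(1-t)Y_k}{1+2\eta t}\Big)\\
&\le\exp\Big(-\eta\,\frac{tm+(1-t)Y_k}{1+2\eta t}\Big).
\end{align*}
The last fraction is a convex combination of $Y_k$ and $m'=m/(1+2\eta)$. The right side is therefore at most $e^{-\eta Y_k}+e^{-\eta m'}$. Since $Y_0=m$, we obtain $\E e^{-\eta Y_n}\le(n+1)e^{-\eta m'}$. Take $\eta=\varepsilon/4$ and use $m'\ge(1-2\eta)m$. Markov's inequality gives
$$\mathbb P[Y_n<(1-\varepsilon)m]\le(n+1)e^{-\varepsilon^2m/8}\le\delta/r .$$

(b) By Lemma~\ref{lem:identity}, $v_n=Ac$, where $A$ has columns $\sqrt m\,v_0/\norm{v_0},\omega_0,\ldots,\omega_{n-1}$, and $\norm c^2=V_n$. By rotation invariance, the law of the singular values of $A$ is unchanged if its first column is replaced by $\sqrt m\,\omega/\norm\omega$, with $\omega$ an independent standard Gaussian vector.

The smallest singular value of an $m\times(n+1)$ standard Gaussian matrix is at least $\sqrt m-\sqrt{n+1}-t$, except with probability $e^{-t^2/2}$ \citep[Theorem II.13]{davidson2001}. Likewise, $\norm\omega\le\sqrt m+t$ except with probability $e^{-t^2/2}$. Rescaling the first column multiplies the smallest singular value by at least $\min\{1,\sqrt m/\norm\omega\}$. Take $t^2=2\log(2r/\delta)$. With probability at least $1-\delta/r$, the smallest singular value of $A$ is then at least
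$$\sqrt m-\sqrt{n+1}-2t\ge(1-\varepsilon/2)\sqrt m .$$
On this event, $\norm{Ac}^2\ge(1-\varepsilon)m\norm c^2$ for all $c$ simultaneously.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:restart}]
Consider one cycle with $N$ large, and index its steps from $0$. We first show that, for $c>0$ and $p\in\{1,2\}$,
\begin{equation}\label{eq:riemann}
\sum_k\alpha_k\ge N^{1/5}\quad\text{and}\quad N\sum_k\alpha_k^2\prod_{j>k}(1-c\alpha_j)^p\to\int_0^\infty\frac{e^{-pcs}}{q(s)}\,ds .
\end{equation}
Let $i_N$ be the first $i$ with $s_i>N^{1/5}$. For $i<i_N$, the mass of $q$ on $[s_i,s_i+N^{-1/2}]$ is at least $N^{-1/2}/(A(2+N^{1/5})^2)>1/N$. Thus, $\alpha_{N-1-i}=s_{i+1}-s_i$ for these $i$, which proves the first claim.

The terms with $k=N-1-i$ and $i\ge i_N$ contribute at most $Ne^{-cN^{1/5}}$ to the second expression. For $i<i_N$, the mean value theorem gives $N(s_{i+1}-s_i)=1/q(\tilde s_i)$ for some $\tilde s_i\in(s_i,s_{i+1})$. These terms therefore sum to the integral of the step function that equals
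$$\frac1{q(\tilde s_i)}\prod_{l<i}\big(1-c(s_{l+1}-s_l)\big)^p\quad\text{on }[s_i,s_{i+1}).$$
The mesh is at most $N^{-1/2}$. Hence this function converges pointwise to $e^{-pcs}/q(s)$, and it is dominated by $A(2+s)^2e^{-c(s-1)}$. This proves \eqref{eq:riemann}.

Let $y_0=0$ and $y_{k+1}=(I-\alpha_kH)y_k-\alpha_k\xi_k^*$. By \eqref{eq:riemann},
\begin{equation}\label{eq:linear}
N\,\E\norm{y_N}_H^2=\sum_i\tau_i\lambda_i^2\,N\sum_k\alpha_k^2\prod_{j>k}(1-\lambda_i\alpha_j)^2\to\sum_i\tau_iW_q(\lambda_i).
\end{equation}
Below, $C$ and $C'$ depend only on the problem, and not on the starting point of the cycle. Define $V_0=0$ and $V_{k+1}=(1-\mu\alpha_k/4)V_k+\alpha_k^2$. Then $V_k\le4N^{-1/2}/\mu$ by induction, $V_N=\mathcal O(1/N)$ by \eqref{eq:riemann}, and $\E\norm{y_k}^4\le CV_k^2$ by \eqref{eq:fourth}.

The difference $\Delta_k=x_k-y_k$ satisfies
$$\Delta_{k+1}=\Delta_k-\alpha_k\big[g(\theta_k)-g(\beta^*+y_k)\big]-\alpha_k\varrho(y_k)-\alpha_k\zeta_k .$$
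A gradient step with $\alpha_k\le1/L$ is a $(1-\mu\alpha_k)$-contraction. The conditional mean of $\Delta_{k+1}$ thus has norm at most $(1-\mu\alpha_k)\norm{\Delta_k}+\alpha_kM\norm{y_k}^2$. With $D_k=\E\norm{\Delta_k}^2$, convexity of the square gives, for large $N$,
\begin{align*}
D_{k+1}&\le(1-\mu\alpha_k)D_k+\frac{M^2}\mu\alpha_k\E\norm{y_k}^4+2M^2\alpha_k^2\big(D_k+\E\norm{y_k}^2\big)\\
&\le(1-\mu\alpha_k/2)D_k+CN^{-1/2}(\alpha_kV_k+\alpha_k^2).
\end{align*}
With $C'=C\max\{1,4/\mu\}$, induction yields
$$D_k\le D_0\prod_{j<k}(1-\mu\alpha_j/2)+C'N^{-1/2}V_k .$$
Therefore,
\begin{equation}\label{eq:coupling}
\E\norm{x_N-y_N}^2\le e^{-\mu N^{1/5}/2}\,\E\norm{x_0}^2+\mathcal O(N^{-3/2}).
\end{equation}
Together with \eqref{eq:linear}, this proves the claim for a single cycle. It also gives $\E\norm{x_N}^2\le\frac12\E\norm{x_0}^2+1$ for large $N$. The second moments at the restart times are thus bounded, and applying \eqref{eq:linear} and \eqref{eq:coupling} to cycle $j$ completes the proof.
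\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:budgets}]
Let $G$ have density $xe^{-x}$ on $(0,\infty)$, so that $\E G^a=\Gamma(2+a)$. With $S=G/(2\lambda)$,
$$W_q(\lambda)=\frac14\,\E\Big[\frac1{Sq(S)}\Big].$$

(a) Let $K=\int_0^\infty d\lambda/(\lambda W(\lambda))\le4$ and $q(s)=1/(KsW(1/s))$. This is a budget, since $W(1/s)\le W(1)\max\{s,1/s\}$. We have $\E\max\{G/2,2/G\}\le\E[G/2+2/G]=3$. By Jensen's inequality,
$$W_q(\lambda)\le\E\,W(2\lambda/G)\le W(\lambda)\,\E\max\{G/2,2/G\}^\delta\le3^\delta W(\lambda)\le(1+2\delta)W(\lambda).$$

(b) The distribution function of $q$ is $\frac12+\frac1\pi\arctan\log s$, which gives the quantiles. Also, $W_q=\frac\pi4(1+\E\log^2S)$. The mean of $\log G$ is one minus Euler's constant, and its variance is $\pi^2/6-1$. The formula follows.

(c) Put $y=(Ls)^{-1/2}$, $z=(\mu s)^{1/2}$ and
$$B(s)=1+\frac{y^2-2y}3+\frac{z^2-2z}3=\frac{1+(y-1)^2+(z-1)^2}3 .$$
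Let $K=\int_0^\infty ds/(sB(s))$. On $[1/L,1/\mu]$, we have $\frac13\le B\le1$, so $1/B\le1+3(1-B)\le1+2y+2z$. This interval contributes at most $\log(L/\mu)+8$ to $K$. Each of the two remaining intervals contributes at most $\int_1^\infty6\,dx/(1+(x-1)^2)=3\pi$. Hence $K\le\log(L/\mu)+28$, and $q(s)=1/(KsB(s))$ is a budget.

At $s=S$ and for $\lambda\in[\mu,L]$,
$$\E[y^2-2y]=\frac{2\lambda}L-\sqrt{\frac{2\pi\lambda}L}\le0,\qquad\E[z^2-2z]=\frac\mu\lambda-\frac32\sqrt{\frac{\pi\mu}{2\lambda}}\le0 .$$
Therefore, $W_q(\lambda)=\frac K4\E B(S)\le K/4$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:worst}]
(a) Take the budget of Corollary~\ref{cor:budgets}(c). By Theorem~\ref{thm:restart}, a single cycle has price at most $\frac14\log\kappa+7$. The Cauchy--Schwarz inequality gives $\Lambda^2\le\int\nu^2/q$, which proves the upper bound.

For the lower bound, let $r\ge2$, $h=(\log\kappa)/(r-1)$ and $\lambda_i=\mu e^{(i-1)h}$. Let $X$ be $\sqrt{r\lambda_i}$ times the $i$th coordinate vector, with $i$ uniform on $\{1,\ldots,r\}$. Let $Y-X'\beta^*$ be an independent random sign, and let $\theta_0-\beta^*$ have no zero coordinate. Then $H=\Sigma=\mathrm{diag}(\lambda_i)$ and $\tau_i=1$. Theorem~\ref{thm:exact} and Corollary~\ref{cor:law}(b) give
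$$\frac{\Lambda^2}\tau\ge\frac{rh}{4+3h}\ge\frac{\log\kappa}{4+3h}.$$
Let $r\to\infty$.

(b) \emph{Lower bound.} Fix $h>0$ and $\varepsilon\in(0,1)$, and let $r=\lfloor h^{-1}\log(n/\log^2n)\rfloor$. Take eigenvalues $\lambda_i=Le^{-(r-i)h}$, each with the multiplicity required by Theorem~\ref{thm:adaptive}(b) for $\delta=\varepsilon$. Choose Gaussian noise as in that theorem with $\tau_i=\bar\tau/r$, and choose $\norm{\Pi_ix_0}^2=D^2/r$. This instance belongs to $\mathcal Q$. It has $n_0\le\bar\tau n/(LD^2\log^2n)$, so $rn_0=o(n)$. By Theorem~\ref{thm:adaptive} and Corollary~\ref{cor:law}(b), every conic method has
$$\Err_n\ge(1-\varepsilon)^2\frac{r\bar\tau}{(4/h+3)n+\frac32rn_0}=\frac{(1-\varepsilon)^2+o(1)}{4+3h}\cdot\frac{\bar\tau\log n}n .$$
Both $h$ and $\varepsilon$ can be taken arbitrarily small.

\emph{Upper bound.} Fix $\varepsilon\in(0,1)$, put $\rho=(1+\varepsilon)(\log n)/n$, and run SGD with
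$$\alpha_{n-1-i}=\bar\alpha_i:=\frac\varepsilon L\min\{1,\rho(1+\rho)^i\}.$$
Let $\bar S_i=\sum_{l<i}\bar\alpha_l$, and let $i_*$ be the first $i$ with $\rho(1+\rho)^i\ge1$. Then $i_*=(1+o(1))n/(1+\varepsilon)$, so $\bar S_n$ is of order $n$. The terms of $\Nom$ involving $b_i$ therefore sum to at most
$$D^2\max_{\lambda>0}\lambda e^{-2\lambda\bar S_n}=\mathcal O(1/n).$$
For $i\le i_*$, we have $\bar S_i+\varepsilon/L=(\varepsilon/L)(1+\rho)^i$. It follows that $\bar\alpha_i\le\rho(\bar S_i+\varepsilon/L)$ for all $i$. Hence, for $0<\lambda\le L$,
$$\sum_j(P_{j+1}-P_j)^2\le\lambda^2\sum_i\bar\alpha_i^2e^{-2\lambda\bar S_i}\le\rho\,e^{2\varepsilon}\lambda^2\int_0^\infty\Big(s+\frac\varepsilon L\Big)e^{-2\lambda s}ds\le\frac\rho4e^{2\varepsilon}(1+2\varepsilon).$$
Since $\Err_n=\Nom$ for additive noise,
$$\sup_{\mathcal Q}\Err_n\le(1+\varepsilon)(1+2\varepsilon)e^{2\varepsilon}\,\frac{\bar\tau\log n}{4n}+\mathcal O(1/n).$$
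As $\varepsilon$ is arbitrary, the result follows.
\end{proof}

\end{document}
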